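# Picard's method for projection onto simplicial cones: a proof by reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrios, Ferreira and Németh proved that the projection onto any simplicial cone can be computed by a linearly convergent Picard iteration. We reprove their theorem, with the same hypotheses and constants, from the observation that a Picard step is an absolute value followed by a reflection in the graph of the generating matrix. The identity saying that this reflection preserves distances shows both that the iteration contracts and that its limit yields the projection. No polar cones, optimality conditions, complementarity or eigenvalues are used.

## 1. Introduction

Nearest points in polyhedral cones are needed in Statistics (see e.g. [5]) and in Optimization (see e.g. [9, Chapter 7]). For a simplicial cone they can be computed through a linear complementarity problem (LCP) [9], or through a nonsmooth equation solved by a semi-smooth Newton method [6].

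Barrios, Ferreira and Németh [2] applied Picard's method to two forms of this equation. Their main result [2, Theorem 4] gives global linear convergence for every simplicial cone. A companion result [2, Theorem 3] treats a cheaper iteration under a restriction on the cone. Up to scaling, the iteration of the main result is van Bokhoven's modulus algorithm for LCPs [4]; see also [9, Section 9.2], [11] and the survey [8]. It is also an instance of Peaceman–Rachford splitting (see e.g. [7]).

Apart from the contraction principle, a proof has to supply two facts: the iteration matrix has norm less than one, and the fixed point yields the projection. The earlier proofs obtain them from separate theories. Here they are two substitutions in one identity, which is proved by factoring a difference of squares. We prove both theorems of [2] in this way, without relying on any cited result.

Section 2 fixes the notation and states the problems. Section 3 contains the identity and its two consequences, and Section 4 deduces the theorems. Section 5 compares the argument with earlier ones, and Section 6 closes with some remarks.

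## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm of $\mathbb R^m$, and $\|M\|:=\max\{\|Mx\|:\|x\|=1\}$ for a matrix $M$. The nonnegative orthant is $\mathbb R^m_+$. The absolute value $|x|$ is taken componentwise, and $x^+:=(x+|x|)/2\in\mathbb R^m_+$. Comparing coordinates, we have

$$
\big\||x|-|y|\big\|\le\|x-y\|,\qquad \|x^+-y^+\|\le\|x-y\|,\qquad x,y\in\mathbb R^m. \tag{1}
$$

Throughout, $A\in\mathbb R^{m\times m}$ is nonsingular and $K:=A\mathbb R^m_+$ is the *simplicial cone* it generates. For $z\in\mathbb R^m$, the following problems are considered in [2].

**Problem 1 (projection).** Find the point $P_K(z)$ of $K$ nearest to $z$.

**Problem 2 (nonsmooth equation).** Solve

$$
(A^\top A-I)x^++x=A^\top z. \tag{2}
$$

**Problem 3 (absolute value equation).** Solve

$$
(A^\top A+I)x+(A^\top A-I)|x|=2A^\top z. \tag{3}
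$$

Equation (3) is (2) multiplied by $2$, so they have the same solutions. We also need Banach's contraction principle, whose usual proof we include.

**Lemma 1 (contraction principle).** *Let $0\le\alpha<1$ and let $F:\mathbb R^m\to\mathbb R^m$ satisfy $\|F(x)-F(y)\|\le\alpha\|x-y\|$ for all $x,y$. Then $F$ has exactly one fixed point $u$, every sequence $x_{k+1}=F(x_k)$ converges to $u$, and for $k\ge1$*

$$
\|u-x_k\|\le\alpha\|u-x_{k-1}\|,\qquad \|u-x_k\|\le\frac{\alpha}{1-\alpha}\|x_k-x_{k-1}\|. \tag{4}
$$

**Proof.** The steps $\|x_{k+1}-x_k\|\le\alpha^k\|x_1-x_0\|$ are summable, so $\{x_k\}$ has a limit $u$, and $F(u)=u$ by continuity. Any fixed point $v$ satisfies $\|u-v\|\le\alpha\|u-v\|$, so $v=u$. The first bound is the hypothesis applied to $u$ and $x_{k-1}$. Inserting $\|u-x_{k-1}\|\le\|u-x_k\|+\|x_k-x_{k-1}\|$ in it gives the second. $\square$

## 3. A reflection identity for simplicial cones

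**Lemma 2 (reflection identity).** *Suppose that $a,b,z\in\mathbb R^m$ satisfy*

$$
(A^\top A+I)b+(A^\top A-I)a=2A^\top z, \tag{5}
$$

*and put $w:=A(a+b)-z$. Then*

$$
A(a+b)=w+z,\qquad a-b=A^\top(w-z), \tag{6}
$$

*and for every $y\in\mathbb R^m$*

$$
\|a-y\|^2+\|z-Ay\|^2=\|b-y\|^2+\|w-Ay\|^2. \tag{7}
$$

**Proof.** The equalities (6) restate the definition of $w$ and (5). They give

$$
\|a-y\|^2-\|b-y\|^2=\langle a-b,\,a+b-2y\rangle=\langle w-z,\,w+z-2Ay\rangle=\|w-Ay\|^2-\|z-Ay\|^2.\qquad\square
$$

**Remark 1.** By (6), the sum of $(a,z)$ and $(b,w)$ lies in the graph $\{(y,Ay):y\in\mathbb R^m\}$, and their difference is orthogonal to it. The two points are therefore mirror images in the graph, and (7) says that every point of the mirror is equally far from both.

The first substitution is $y=z=0$.

**Lemma 3.** *The matrix $A^\top A+I$ is nonsingular, and $C:=(A^\top A+I)^{-1}(A^\top A-I)$ satisfies $\|C\|<1$.*

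**Proof.** For $y=z=0$, identity (7) reads $\|a\|^2=\|b\|^2+\|w\|^2$. Taking $a=0$, we see that $(A^\top A+I)b=0$ forces $b=0$, which proves the first claim.

Now take a unit vector $a$ with $\|Ca\|=\|C\|$, and let $b=-Ca$. Then (5) holds with $z=0$, so $\|C\|^2=1-\|w\|^2$. If $w$ were zero, (6) and the nonsingularity of $A$ would give $a+b=a-b=0$, contradicting $\|a\|=1$. $\square$

The second substitution is $a=|u|$, $b=u$.

**Lemma 4.** *If $u$ solves (3), then $P_K(z)=Au^+$.*

**Proof.** Relation (5) holds with $a=|u|$ and $b=u$. By (6), the point $p:=Au^+\in K$ is the midpoint of $z$ and $w$. Let $y\in\mathbb R^m_+$. Since $|y|=y$, (1) gives $\|a-y\|\le\|b-y\|$, and hence (7) gives $\|z-Ay\|\ge\|w-Ay\|$. By the parallelogram law,

$$
\|z-Ay\|^2\ \ge\ \tfrac12\|z-Ay\|^2+\tfrac12\|w-Ay\|^2\ =\ \|z-p\|^2+\|p-Ay\|^2 .
$$

Thus $p$ is strictly nearer to $z$ than any other point of $K$. $\square$

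## 4. Picard's method

### 4.1. The iteration for Problem 2

The first iteration of [2] is

$$
x_{k+1}=-(A^\top A-I)x_k^++A^\top z,\qquad k=0,1,\ldots. \tag{8}
$$

**Theorem 1** ([2, Theorem 3]). *Let $A$ be nonsingular with $\alpha:=\|A^\top A-I\|<1$, and let $z\in\mathbb R^m$. Then (2) has exactly one solution $u$, and $P_K(z)=Au^+$. For every $x_0\in\mathbb R^m$, the sequence (8) converges to $u$ and satisfies both bounds in (4).*

**Proof.** By (1), Lemma 1 applies to $F(x)=-(A^\top A-I)x^++A^\top z$. The fixed points of $F$ are the solutions of (2), which are those of (3). Lemma 4 gives $P_K(z)=Au^+$. $\square$

### 4.2. The iteration for Problem 3

The second iteration is

$$
(A^\top A+I)x_{k+1}=-(A^\top A-I)|x_k|+2A^\top z,\qquad k=0,1,\ldots. \tag{9}
$$

This is (5) with $a=|x_k|$ and $b=x_{k+1}$. In other words, $x_{k+1}$ is the first component of the mirror image of $(|x_k|,z)$. We can now prove the main theorem.

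**Theorem 2** ([2, Theorem 4]). *Let $A$ be any nonsingular matrix and let $z\in\mathbb R^m$. Then (3) has exactly one solution $u$, and $P_K(z)=Au^+$. For every $x_0\in\mathbb R^m$, the sequence (9) is well defined and converges to $u$. Moreover $\|C\|<1$, and for $k\ge1$*

$$
\|u-x_k\|\le\|C\|\,\|u-x_{k-1}\|,\qquad \|u-x_k\|\le\frac{\|C\|}{1-\|C\|}\,\|x_k-x_{k-1}\|.
$$

**Proof.** By Lemma 3, the map $F(x)=-C|x|+2(A^\top A+I)^{-1}A^\top z$ is well defined and $\|C\|<1$. Iteration (9) reads $x_{k+1}=F(x_k)$, and equation (3) reads $x=F(x)$. By (1), Lemma 1 applies with $\alpha=\|C\|$. Lemma 4 gives $P_K(z)=Au^+$. $\square$

## 5. Comparison with earlier proofs

The simplest earlier proofs of Theorem 2 known to us are the one in [2] and the one obtained from the modulus algorithm. For the latter, note that $x_k/2$ is the modulus sequence of the LCP with matrix $A^\top A$ and vector $-A^\top z$.

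| Step | Proof in [2] | Modulus algorithm [4, 9, 11] | This paper |
|---|---|---|---|
| $\lVert C\rVert<1$ | Spectral theorem | A separate estimate for the Cayley transform of a positive definite matrix | (7) with $y=z=0$ |
| $P_K(z)=Au^+$ | Moreau's theorem, the formula for the polar of $K$, and a decomposition lemma from [1] | Karush–Kuhn–Tucker conditions, then the equivalence of the LCP with (3) [9, Theorem 9.1] | (7) with $a=\lvert u\rvert$, $b=u$ |
| Convergence | Contraction estimate | Contraction estimate | Contraction estimate |

The convergence and its rate also follow from Giselsson and Boyd [7, Theorems 1 and 2, Remark 3], applied to $\frac12\|Ax-z\|^2$ and the indicator function of $\mathbb R^m_+$. Their results are much more general, and use conjugate functions, cocoercivity and the optimality conditions for splitting.

The last row of the table is taken unchanged from the earlier work. The earlier proofs are also short once their prerequisites are granted, so the saving lies in the first two rows, where one identity replaces those prerequisites. In particular, no multiplier or complementarity relation appears, and the existence and uniqueness of the nearest point are proved along the way. The inequality $\||x|-|y|\|\le\|x-y\|$, which the earlier proofs already need for convergence, now gives optimality as well.

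The identity itself has classical antecedents. Its case $y=z=0$ is the familiar computation showing that the Cayley transform of a positive definite matrix is a contraction. Projection onto the graph of $A$ is the basic step of the graph projection splitting of Parikh and Boyd [10]. What we have not found in the literature is the reading of (9) as a reflection in this graph, with Lemmas 3 and 4 both derived from it.

## 6. Conclusions

Both convergence theorems of [2] follow from the contraction principle and the fact that a reflection preserves distances. The orthant entered the proofs only through (1), the inclusion $x^+=(x+|x|)/2\in\mathbb R^m_+$, and the equality $|y|=y$ on $\mathbb R^m_+$.

This bears on the question in [2] about more general cones. Let $L\subseteq\mathbb R^m$ be nonempty, closed and convex. The maps $P_L$ and $2P_L-I$ are nonexpansive [3, Chapter 4] and fix every point of $L$. Hence Theorems 1 and 2 and their proofs hold word for word for $K=AL$, with $P_L(x)$ in place of $x^+$ and $2P_L(x)-x$ in place of $|x|$. This extension of Theorem 2 can also be deduced from [7].
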